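# Selecting Few Paths from Bounded Vertex Abundances: One Network Flow Is Worst-Case Optimal Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to write a vector of abundances, observed on the vertices of a directed acyclic graph (DAG), as a nonnegative combination of few paths. The $\ell_1$-relaxation of this problem is a network flow, and it is natural to hope that non-convex methods can find sparser solutions. We show that, in the worst case, they cannot. For integer abundances at most $U$ and any concave nondecreasing penalty $\theta$ on the path weights with $\theta(0)=0<\theta(1)$, one minimum cost flow achieves the approximation ratio $U\theta(1)/\theta(U)$. Every smaller constant ratio is NP-hard. For the number of paths, the threshold is exactly $U$. We also determine, up to constants, the sparsity attainable under noise. If the signal is a sum of $k$ paths and must be fitted at every vertex to an accuracy $\eta$, the worst-case number of paths needed in polynomial time is of order $kU/\eta$ for Gaussian noise. It is of order $k\sqrt U/\eta$ for Poisson counts, with accuracy measured on the square-root scale. These statements assume that $\eta$ lies between the noise level and a constant fraction of the signal range, and that $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

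**Keywords:** path coding, convex and non-convex penalties, flow decomposition, hardness of approximation

## 1. Introduction

Sparse estimation over an exponentially large dictionary is possible when the dictionary has enough combinatorial structure. The paths of a DAG are a prime example. Mairal and Yu (2013) showed that the penalties of Huang et al. (2011) and Jacob et al. (2009) reduce to network flows when the groups are paths with additive costs. In their setting, paths only have to *cover* a signal, and both the convex and the non-convex penalty are tractable. Their paper closes with a more demanding task, motivated by isoform detection in RNA-Seq data: finding a few weighted paths that *add up* to the observed mixture. Bernard et al. (2014) developed a convex flow method for that task.

Formally, let $G=(V,E)$ be a DAG with $V=\{1,\dots,p\}$. Let $\mathcal G_p$ be its set of paths and $\mathbf N\in\{0,1\}^{p\times|\mathcal G_p|}$ the vertex-path incidence matrix. Given abundances $\mathbf w\in\mathbb R_+^p$, we consider

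$$
\min_{\mathbf x\ge 0}\Big\{\Omega_\theta(\mathbf x)\triangleq\sum_{g\in\mathcal G_p}\theta(x_g)\quad\text{s.t.}\quad \mathbf N\mathbf x=\mathbf w\Big\}. \tag{1}
$$

Throughout, a *penalty* $\theta:\mathbb R_+\to\mathbb R_+$ is concave and nondecreasing, with $\theta(0)=0<\theta(1)$. The choice $\theta(z)=z$ gives a minimum cost flow. The choice $\theta(z)=1_{z>0}$ counts the selected paths.

Earlier work falls into two groups. The first concerns *minimum flow decomposition*, in which the flow on every arc is observed. That problem is strongly NP-hard (Vatinlen et al., 2008), hard to approximate within some constant (Hartman et al., 2012), and fixed-parameter tractable in the number of paths (Kloster et al., 2018). Logarithmic ratios are known for signed weights and for restricted graphs (Cáceres et al., 2022; Grigorjew et al., 2024). The second group treats incomplete or noisy data, by convex optimization (Bernard et al., 2014; Besançon, 2025) or by replacing arc values with intervals (Williams et al., 2019). These works do not answer the following question: *how much sparser than the convex flow solution can the output of an efficient algorithm be guaranteed to be?*

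We answer it in terms of the largest abundance $U$. For integer data, the convex solution is within a factor

$$
\alpha_\theta(U)\triangleq U\theta(1)/\theta(U)
$$

of the optimum of (1). This is an easy consequence of flow integrality. Our main result is the matching lower bound: for every penalty and every integer $U\ge2$, no smaller constant factor is achievable unless P = NP. One algorithm, which does not use $\theta$, thus has the optimal ratio for all penalties at once.

The proof combines two ideas. First, we make a path of large weight pay for the labels it visits in an auxiliary graph, by forcing it to displace paths of small weight into a reservoir of limited size. Second, we store each label on so many parallel lanes that the displaced mass cannot be reassigned to other labels in time. The construction tolerates an error at every vertex. It therefore also gives lower bounds under Gaussian and Poisson noise, which we match up to constants.

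Hardness of sparse approximation is known for general, explicitly listed dictionaries (Amaldi and Kann, 1998; Foster et al., 2015). Those results do not apply to a dictionary that must contain every path of a graph, where two paths can be recombined at any common vertex. Letting two kinds of paths compete for capacity goes back to Even et al. (1976). Our auxiliary problem is the minimum label path problem, studied by Hassin et al. (2007) among others.

Section 2 recalls the tools we need. Section 3 states the results for exact and noisy data. Section 4 gives applications, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries

An algorithm returns $\mathbf x$ as a list of paths with rational weights. We write $\|\mathbf x\|_0$ for the number of paths and $\|\mathbf x\|_1$ for their total weight. As in Mairal and Yu (2013), paths may start and end anywhere. Single vertices are paths, so (1) is always feasible.

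### 2.1 Network Flows

Let $G'$ be obtained from $G$ by adding a source $s$ with an arc to every vertex, and a sink $t$ with an arc from every vertex. For a flow $f$ on $G'$, let $|f|$ be its value and $s_j(f)$ the amount passing through vertex $j$. A vector $\mathbf x\ge0$ induces a flow with $|f|=\|\mathbf x\|_1$ and $s_j(f)=(\mathbf N\mathbf x)_j$. Since $G'$ is acyclic, every flow arises in this way.

**Lemma 1 (Integral Path Selection.)**
*Let $\mathbf l,\mathbf u\in\mathbb Z_+^p$, and suppose that some $\mathbf x\ge0$ satisfies $\mathbf l\le\mathbf N\mathbf x\le\mathbf u$. Then an integer vector minimizing $\|\mathbf x\|_1$ among all such real vectors can be computed in polynomial time.*

This is a minimum cost flow problem with integer bounds on the vertices and unit costs on the arcs leaving $s$. The lemma follows from the integrality and flow decomposition theorems (Ahuja et al., 1993).

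### 2.2 Routes with Few Labels

Our reductions start from the NP-complete problem Exact Cover (Karp, 1972). Given $\mathbf a_1,\dots,\mathbf a_n\in\{0,1\}^m$, it asks whether some subfamily sums to the all-ones vector $\mathbf 1$. Adding zero vectors, we may assume $n\ge\max(m,2)$.

A *labelled graph* is a DAG $T$ with distinguished vertices $v_{\rm in}$ and $v_{\rm out}$, in which every vertex carries a label from a set $\Sigma$ and every label occurs. A *route* is a path from $v_{\rm in}$ to $v_{\rm out}$. We write $|T|$ for the number of vertices.

**Lemma 2 (A Gap for Labelled Routes.)**
*From an Exact Cover instance and an integer $r\ge1$, one can construct, in time polynomial in $n$ and $r$, a labelled graph and an integer $\kappa\le|\Sigma|$ with the following properties. If a cover exists, some route uses at most $\kappa$ labels. Otherwise, every route uses more than $r\kappa$ labels.*

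For constant $r$, such a gap follows from the known hardness of approximating set cover. Appendix A gives a direct proof that also allows $r$ to grow.

## 3. The Limits of Efficient Path Selection

We begin with exact data, then present the construction behind all of our lower bounds, and finally turn to noise.

### 3.1 Exact Abundances

Along with (1), we consider its penalized form, where $\lambda>0$ is part of the input:

$$
\min_{\mathbf x\ge0}\ \tfrac12\|\mathbf w-\mathbf N\mathbf x\|_2^2+\lambda\,\Omega_\theta(\mathbf x). \tag{2}
$$

**Theorem 3 (The Optimal Ratio for Every Penalty.)**
*Fix a penalty $\theta$ and an integer $U\ge2$.*

1. *For every DAG and every $\mathbf w\in\{0,\dots,U\}^p$, the vector given by Lemma 1 with $\mathbf l=\mathbf u=\mathbf w$ is an $\alpha_\theta(U)$-approximate solution of (1).*
2. *For every $\delta>0$, no polynomial-time algorithm achieves the ratio $\alpha_\theta(U)-\delta$ for (1), or for (2), unless P = NP. This holds even when $\mathbf w\in\{1,U\}^p$.*

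*Moreover, let $\Omega_\theta=\|\cdot\|_0$ and let $U$ be part of the input. There is an absolute constant $c>0$ such that the ratio $U-1$ for (1) is NP-hard to achieve on instances with $p^c\le U\le p$.*

For example, when all abundances are 1 or 2, the number of paths can be approximated within a factor 2 and no better.

### 3.2 Instances on Which Large Weights Cannot Be Found

Let $W\ge2$ and $R\ge1$ be integers, and let $\varepsilon\in[0,1/2]$. We call $\mathbf x\ge0$ *$\varepsilon$-fragmented* if

$$
\|\mathbf x\|_1\ge 2RW^2\qquad\text{or}\qquad \sum_{g:\,x_g\le1+\varepsilon}x_g\ \ge\ R(W-\varepsilon).
$$

Such a vector either has a very large total weight, or places weight about $RW$ on paths that each carry about one unit or less.

**Proposition 4 (Forcing Fragmentation.)**
*From an Exact Cover instance and integers $W\ge2$ and $Q\ge1$, one can construct, in time polynomial in $n$, $W$ and $Q$, a DAG with $p\ge W$ vertices, a vector $\mathbf w\in\{1,W\}^p$, and a positive multiple $R$ of $Q$ such that:*

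1. *if a cover exists, $\mathbf w$ is the sum of $R$ paths of weight $W$ and $R/Q$ paths of weight 1, not necessarily distinct;*
2. *otherwise, for every $\varepsilon\in[0,1/2]$, every $\mathbf x\ge0$ with $\|\mathbf N\mathbf x-\mathbf w\|_\infty\le\varepsilon$ is $\varepsilon$-fragmented.*

The construction does not depend on $\theta$. The penalty enters only through the next lemma.

**Lemma 5 (The Cost of Fragmentation.)**
*If $\|\mathbf w\|_\infty\le W$, $\|\mathbf N\mathbf x-\mathbf w\|_\infty\le\varepsilon\le1/2$, and $\mathbf x$ is $\varepsilon$-fragmented, then every penalty satisfies*

$$
\Omega_\theta(\mathbf x)\ \ge\ R\,\theta(1)\,\frac{W-\varepsilon}{1+\varepsilon}.
$$

In the first case of Proposition 4, the optimum is at most $(1+1/Q)R\,\theta(W)$. The ratio of the two bounds tends to $\alpha_\theta(W)$ as $Q\to\infty$ and $\varepsilon\to0$.

### 3.3 Noisy Abundances

We call $\mathbf w$ a *$(k,U)$-signal* if $\|\mathbf w\|_\infty\le U$ and $\mathbf w=\mathbf N\mathbf x$ for some $\mathbf x\ge0$ with $\|\mathbf x\|_0\le k$. Integrality is no longer assumed. We observe a noisy version $\mathbf y$ of $\mathbf w$ and seek a sparse $\hat{\mathbf x}\ge0$ with $d(\mathbf N\hat{\mathbf x},\mathbf w)\le\eta$. The distance $d$, the noise level $\eta_0$ and the *resolution* $\rho$ depend on the model as follows, where $p\ge2$.

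| Model | $d(\mathbf w,\mathbf w')$ | $\eta_0$ | $\rho$ |
|---|---|---|---|
| Gaussian: $y_j\sim\mathcal N(w_j,\sigma^2)$ | $\max_j\lvert w_j-w'_j\rvert$ | $6\sigma\sqrt{\log p}$ | $U/\eta$ |
| Poisson: $y_j\sim\mathrm{Poisson}(w_j)$ | $\max_j\lvert\sqrt{w_j}-\sqrt{w'_j}\rvert$ | $12\sqrt{\log p}$ | $\sqrt U/\eta$ |

The resolution is the number of abundance levels that can be told apart at accuracy $\eta$.

**Theorem 6 (The Sparsity Attainable under Noise.)**
*The following statements hold in both models.*

1. *Let $\eta\ge\eta_0$ be a positive rational. There is a polynomial-time estimator, using only $(G,\mathbf y,\eta)$, such that for every $(k,U)$-signal, with probability at least $1-2/p$,*
$$
d(\mathbf N\hat{\mathbf x},\mathbf w)\le\eta\qquad\text{and}\qquad\|\hat{\mathbf x}\|_0\le 8k\rho .
$$
*Exhaustive search attains the same accuracy, with the same probability, using at most $k$ paths.*
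2. *Fix a rational $\rho\ge12$ and a positive rational accuracy $\eta=\eta(p)$ computable in time polynomial in $p$. Let $U$ be determined by the table. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves*
$$
d(\mathbf N\hat{\mathbf x},\mathbf w)\le\eta\qquad\text{and}\qquad\|\hat{\mathbf x}\|_0\le k\rho/27
$$
*with probability at least $2/3$ for every DAG, every $k$ and every $(k,U)$-signal. This holds even if the algorithm is given $k$ and $\mathbf w$ itself.*

The Gaussian estimator is Lemma 1, applied in units of $\eta/3$. In the Poisson model, small abundances must be fitted more finely than large ones. Algorithm 1 therefore uses one flow for each order of magnitude, and rounds each flow on its own grid.

> **Algorithm 1** Path Selection from Poisson Counts.
>
> **Input:** $G$, counts $\mathbf y$, accuracy $\eta\ge12\sqrt{\log p}$.
>
> 1. Set $\omega=\eta/4$. For each $j$, choose a rational interval $[l_j,u_j]\subset\mathbb R_+$ that contains $\{z\ge0:|\sqrt z-\sqrt{y_j}|\le\sqrt{2\log p}\}$ and satisfies $\sqrt{u_j}-\sqrt{l_j}\le\omega$.
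> 2. Set $V_0=V$ and $V_i=\{j:u_j\ge4^i\omega^2\}$ for $i\ge1$, keeping only the nonempty sets. Set $\tau_i=2^i\omega^2$.
> 3. Solve the linear program
> $$\min\sum_i|f^i|/\tau_i\quad\text{s.t.}\quad l_j\le\sum_is_j(f^i)\le u_j\ \text{ for all }j,$$
> where $f^i$ is a flow on $G'$ with $s_j(f^i)=0$ for $j\notin V_i$.
> 4. For each $i$, apply Lemma 1 with the bounds $\lfloor s_j(f^i)/\tau_i\rfloor$ and $\lceil s_j(f^i)/\tau_i\rceil$ to obtain $\hat{\mathbf x}^i$.
> 5. **Return** $\hat{\mathbf x}=\sum_i\tau_i\hat{\mathbf x}^i$.

## 4. Applications

### 4.1 Convex versus Non-Convex Penalties

Theorem 3 gives the threshold $U^{1-q}$ for $\theta(z)=z^q$ with $0<q\le1$, and $U\log2/\log(1+U)$ for $\theta(z)=\log(1+z)$. The lower bound applies to every polynomial-time method, including greedy selection and iteratively reweighted flows. This contrasts with the covering problem of Mairal and Yu (2013), where the non-convex penalty and its proximal operator can be computed exactly.

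### 4.2 Sequencing Depth

In a Poisson model of RNA-Seq data, $U$ is proportional to the sequencing depth. Suppose that every abundance must be fitted at the noise level, so that $\eta$ is of order $\sqrt{\log p}$. Under the assumptions of Theorem 6, the worst-case number of isoforms that an efficient method must report is of order

$$
k\sqrt{U/\log p},
$$

although $k$ isoforms suffice without a limit on computation. For this criterion, the price of tractability grows with the amount of data.

### 4.3 The Value of Observing the Arcs

Reads spanning a junction give information on the flow along an arc. Observing all arcs changes the dependence on $U$.

**Proposition 7 (Path Selection from Arc Abundances.)**
*Let $f$ be a flow on $G'$ that is a sum of $k$ paths with weights at most $U$.*

1. *If $f$ is integral, then given $f$ and $U$ one can decompose $f$ in polynomial time into at most $2k\lceil\sqrt U\rceil$ paths.*
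2. *Let $\rho=U/\eta\ge12$. Given $U$, $\eta$, and the value of $f$ on every arc within $\eta/3$, one can find in polynomial time at most $6k\sqrt\rho$ weighted paths whose sum is within $\eta$ of $f$ on every arc.*

Together with Theorem 3, the first statement separates the two kinds of data, assuming P $\ne$ NP. A factor $O(\sqrt U)$ is achievable from arc abundances, whereas the best factor from vertex abundances is $U$.

This advantage disappears if the arcs are known only within arbitrary intervals, as in the minimum inexact flow decomposition problem of Williams et al. (2019). For intervals in $[0,U]$ with integer endpoints, an integral feasible flow of minimum value gives the ratio $U$. Conversely, split each vertex $j\in V$ of $G'$ into an arc with interval $[w_j,w_j]$, and give every other arc the interval $[0,U]$. Theorem 3 then shows that $U$ is the exact threshold for that problem as well.

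## 5. Conclusion

For integer vertex abundances bounded by $U$, one minimum cost flow has the best possible worst-case ratio for every concave penalty, unless P = NP. Under Gaussian and Poisson noise, rounded flows attain the optimal order of sparsity for a uniformly accurate fit, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

These are worst-case statements, and the hard graphs are large and have high degrees. The noisy lower bound concerns the number of paths in an accurate fit; it does not limit the estimation of $\mathbf w$ itself. We have not determined the optimal ratio as a function of $p$ or $k$ alone, nor whether the exponent $1/2$ in Proposition 7 can be improved.

## Appendix A. Proof of Lemma 2

The argument uses polynomial fingerprints and the pair-counting bound familiar from list decoding. Tracking a short list of prefixes is in the spirit of Goldreich and Levin (1989).

**Construction.** Set

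$$
L=n+1,\qquad\beta=8rL,\qquad\mu=\frac1{8\beta L},\qquad M=\frac{2\beta}\mu=16\beta^2L,
$$

and choose a prime $q\in[2M^2n,4M^2n]$. For a *seed* $\xi\in\mathbb F_q$, define the additive map $h_\xi(\mathbf z)=\sum_{j=1}^mz_j\xi^{j-1}\bmod q$. Two distinct vectors of $\mathcal Z=\{0,\dots,n\}^m$ have the same image for fewer than $n$ seeds.

For each pair $(\xi,\xi')\in\mathbb F_q^2$, build a *test* with vertices $(i,e,u,u')$, where $0\le i\le n$, $e\in\{1,2\}$ and $u,u'\in\mathbb F_q$. Its arcs are

$$
(i,1,u,u')\to(i,2,u,u')
$$

and, for $1\le i\le n$ and $c\in\{0,1\}$,

$$
(i-1,2,u,u')\to\big(i,1,\,u+c\,h_\xi(\mathbf a_i),\,u'+c\,h_{\xi'}(\mathbf a_i)\big).
$$

Its entry is $(0,1,0,0)$ and its exit is $(n,2,h_\xi(\mathbf 1),h_{\xi'}(\mathbf 1))$. The vertex $(i,e,u,u')$ has label $(i,\xi,u)$ if $e=1$, and label $(i,\xi',u')$ if $e=2$.

The graph $T$ places all tests in series, with an arc from each exit to the next entry. Its distinguished vertices are the first entry and the last exit. We take $\kappa=Lq$.

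A traversal of a test corresponds to partial sums $\mathbf z_0=0$ and $\mathbf z_i\in\{\mathbf z_{i-1},\mathbf z_{i-1}+\mathbf a_i\}$, such that $\mathbf z_n$ and $\mathbf 1$ have the same image under both seeds. It uses the labels $(i,\xi,h_\xi(\mathbf z_i))$ and $(i,\xi',h_{\xi'}(\mathbf z_i))$.

**If a cover exists.** Use its partial sums in every test. The resulting route has one label for each pair $(i,\xi)$, hence $\kappa$ labels.

**If no cover exists.** Suppose that a route uses a set $\Lambda$ of at most $rLq$ labels. Call a seed *overloaded* if it appears in more than $\beta$ labels of $\Lambda$. Fewer than $q/8$ seeds are overloaded. Put $\Lambda_i(\xi)=\emptyset$ for these seeds, and $\Lambda_i(\xi)=\{u:(i,\xi,u)\in\Lambda\}$ for the others. For a uniformly random seed, define

$$
\pi_i(\mathbf z)=\mathbb P_\xi\big[h_\xi(\mathbf z)\in\Lambda_i(\xi)\big].
$$

Let $Z\subseteq\mathcal Z$ have at most $2M$ elements. For each seed, the number of elements of $Z$ mapped into $\Lambda_i(\xi)$ is at most $\beta$ plus the number of colliding pairs in $Z$. Averaging gives

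$$
\sum_{\mathbf z\in Z}\pi_i(\mathbf z)\le\beta+\binom{2M}2\frac nq<2\beta. \tag{3}
$$

Call $\mathbf z$ *popular at level $i$* if $\pi_i(\mathbf z)\ge\mu$. Since $M\mu=2\beta$, inequality (3) shows that fewer than $M$ vectors are popular at each level.

For $i\ge1$, let $Z_i$ contain the vectors of $\mathcal Z$ that are unpopular at level $i$ and equal $\mathbf z$ or $\mathbf z+\mathbf a_i$ for some $\mathbf z$ popular at level $i-1$. Let $Z_0=\{0\}$ if $0$ is unpopular at level 0, and $Z_0=\emptyset$ otherwise. Each $Z_i$ has at most $2M$ elements.

Draw $\xi$ and $\xi'$ independently and uniformly, and consider three events.

- One of the two seeds is overloaded. This has probability less than $1/4$.
- For some $i$ and some $\mathbf z\in Z_i$, both $h_\xi(\mathbf z)\in\Lambda_i(\xi)$ and $h_{\xi'}(\mathbf z)\in\Lambda_i(\xi')$. By (3), this has probability at most $\sum_i\sum_{\mathbf z\in Z_i}\pi_i(\mathbf z)^2\le2\beta\mu L=1/4$.
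- Some $\mathbf z\ne\mathbf 1$ that is popular at level $n$ satisfies $h_\xi(\mathbf z)=h_\xi(\mathbf 1)$. This has probability at most $Mn/q\le1/4$.

Some pair of seeds avoids all three events. The route traverses the test of this pair, with partial sums $\mathbf z_0,\dots,\mathbf z_n$. Since neither seed is overloaded, both images of each $\mathbf z_i$ lie in the corresponding lists. If some $\mathbf z_i$ were unpopular at level $i$, the first such vector would belong to $Z_i$ and cause the second event. Hence $\mathbf z_n$ is popular at level $n$. Avoiding the third event now forces $\mathbf z_n=\mathbf 1$, which gives a cover. This is a contradiction. ∎

## Appendix B. Proofs of the Main Results

### B.1 Proof of Proposition 4

Apply Lemma 2 with $r=8W$ to obtain $T$, $\Sigma$ and $\kappa$. Fix a topological order of $T$, and set

$$
D=16W|T|,\qquad H=W(|\Sigma|D+1),\qquad R=QH,\qquad S=2RW^2.
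$$

The graph $G$ consists of *blocks* $b=1,\dots,RS$, grouped into $S$ *rounds* of $R$ consecutive blocks.

**Vertices.** Block $b$ contains:

- one *line vertex* $\ell_b$;
- one *head* for each pair $(a,d)\in\Sigma\times\{1,\dots,D\}$, such a pair being called a *lane*;
- $\kappa D$ *reservoir vertices*;
- one *cell* for each pair $(v,d)$ with $v\in T$ and $1\le d\le D$, consisting of a *feeder*, a *gate*, and $W$ *sieve vertices*.

Sieve vertices have abundance 1, and all other vertices have abundance $W$. Cells are ordered by block, then by $v$, then by $d$.

**Arcs.** There are four families. Arcs into nonexistent blocks are omitted.

- *Route arcs.* The vertex $\ell_b$ points to gate $(v_{\rm in},1)$. Gate $(v,d)$ points to gate $(v,d+1)$ for $d<D$. Gate $(v,D)$ points to gate $(v',1)$ for every arc $(v,v')$ of $T$. Gate $(v_{\rm out},D)$ points to $\ell_{b+R}$.
- *Lane arcs.* Let $v_1<\dots<v_e$ be the vertices of $T$ with label $a$. Head $(a,d)$ points to gate $(v_1,d)$. For $i<e$, every sieve vertex of cell $(v_i,d)$ points to gate $(v_{i+1},d)$. Every sieve vertex of cell $(v_e,d)$ points to head $(a,d)$ of block $b+1$.
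- *Reservoir arcs.* Every head points to every reservoir vertex of its block. Every reservoir vertex points to every head of the next block.
- *Cell arcs.* In each cell, the feeder points to the gate, and both point to all sieve vertices of the cell. The feeder and the sieve vertices also point to the feeder of the next cell.

Listing the blocks in order, and their vertices in the order above, gives a topological order of $G$. The size of $G$ is polynomial in $n$, $W$ and $Q$, and is at least $W$.

**If a cover exists.** Choose a route whose labels lie in a set $\Lambda$ of size exactly $\kappa$. We use the following paths.

- For each $i\le R$, a path of weight $W$ visits the blocks $i,i+R,i+2R,\dots$. In each of them it passes through the line vertex and through the $D$ gates of every vertex on the route.
- For each lane $(a,d)$ with $a\notin\Lambda$, we send $W$ unit paths along the lane through all blocks. They all visit its heads and gates, and the $i$-th path visits the $i$-th sieve vertex of each of its cells.
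- In each block, match the $\kappa D$ lanes with $a\in\Lambda$ to the reservoir vertices. For each such lane, we send $W$ unit paths alternately through its heads and its reservoir vertices.
- Finally, $W$ unit paths visit all feeders. In a cell $(v,d)$, they go directly to the next feeder if the label of $v$ is outside $\Lambda$. If $v$ is on the route, each visits its own sieve vertex. In the remaining case, each visits the gate and then its own sieve vertex.

Every vertex receives exactly its abundance. There are $H=R/Q$ unit paths, which proves the first statement.

**If no cover exists.** Let $\|\mathbf N\mathbf x-\mathbf w\|_\infty\le\varepsilon\le1/2$. We may assume $\|\mathbf x\|_1<2RW^2=S$, since otherwise $\mathbf x$ is already fragmented. Then there is a round such that the paths *ending* in it have total weight less than 1. Fix this round.

We claim that, for each block $b$ of the round, every path through $\ell_b$ has weight at most $1+\varepsilon$.

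Suppose that a path $g$ through $\ell_b$ has $x_g>1+\varepsilon$. It cannot end in this block, and it is too heavy to visit a sieve vertex. The arcs leaving a gate are route arcs or lead to sieve vertices. Therefore $g$ follows route arcs until it leaves the block, and so it visits all $D$ gates of every vertex on some route of $T$. By Lemma 2, this route uses more than $8W\kappa$ labels.

Fix one such label $a$, and let $v_1<\dots<v_e$ be its vertices in $T$. In the flow induced by $\mathbf x$, let $X_i$ be the total amount on the lane arcs entering the $D$ gates of $v_i$ in block $b$.

Consider the union of the $D$ cells of $v_i$, for $i<e$. Flow can leave this set in only three ways:

- along lane arcs to the gates of $v_{i+1}$, which carry $X_{i+1}$;
- along route arcs from the single gate $(v_i,D)$, which carry at most $W+1/2$;
- into the single feeder that follows cell $(v_i,D)$, which receives at most $W+1/2$.

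Less than one unit of flow ends inside the set. Flow conservation therefore gives

$$
X_i\le X_{i+1}+2W+2\le X_{i+1}+3W. \tag{4}
$$

For some $i$, the path $g$ enters every gate of $v_i$ by a route arc. Each of these gates carries at most $W+\varepsilon$ in total, so

$$
X_i\le D(W+\varepsilon-x_g)<D(W-1).
$$

Together with (4), this yields $X_1<D(W-1)+3W|T|$.

The $D$ heads of label $a$ carry at least $D(W-1/2)$. This flow continues along the lane arcs counted by $X_1$, enters the reservoir, or ends. The amount sent from these heads to the reservoir is thus larger than

$$
D\Big(W-\frac12\Big)-D(W-1)-3W|T|-1\ \ge\ \frac D4 .
$$

Different labels have different heads. Summing over the labels of the route, the reservoir of block $b$ receives more than $2W\kappa D$. But it can carry at most $\kappa D(W+1/2)$. This contradiction proves the claim.

No path visits two line vertices of the same round. Indeed, if $b<b'<b+R$, the only possible arc into $\ell_{b'}$ comes from block $b'-R$, which precedes block $b$. Each of the $R$ line vertices of our round carries at least $W-\varepsilon$, and by the claim all of it is on paths of weight at most $1+\varepsilon$. Hence $\mathbf x$ is $\varepsilon$-fragmented. ∎

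### B.2 Proof of Lemma 5

Concavity and monotonicity give $\theta(z)\ge z\,\theta(A)/A\ge z\,\theta(1)/A$ whenever $A\ge1$ and $0\le z\le A$.

All weights are at most $W+\varepsilon\le2W$. If $\|\mathbf x\|_1\ge2RW^2$, taking $A=2W$ gives $\Omega_\theta(\mathbf x)\ge RW\theta(1)$, which is enough. In the other case, take $A=1+\varepsilon$ and sum over the paths of weight at most $A$. ∎

### B.3 Proof of Theorem 3

**Upper bound.** Let $\hat{\mathbf x}$ be given by Lemma 1, and let $\mathbf x$ be any feasible vector. Since $\hat x_g$ is an integer, concavity gives $\theta(\hat x_g)\le\hat x_g\theta(1)$. Since $x_g\le U$, it also gives $\theta(x_g)\ge x_g\theta(U)/U$. Hence

$$
\Omega_\theta(\hat{\mathbf x})\le\theta(1)\|\hat{\mathbf x}\|_1\le\theta(1)\|\mathbf x\|_1\le\alpha_\theta(U)\,\Omega_\theta(\mathbf x).
$$

**Lower bound.** Suppose that an algorithm has ratio $\alpha'$ with $1\le\alpha'<\alpha_\theta(U)$. Choose an integer $Q$ and a rational $\varepsilon\in(0,1/2]$ such that

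$$
\alpha'\Big(1+\frac1Q\Big)\theta(U)<\theta(1)\,\frac{U-\varepsilon}{1+\varepsilon}. \tag{5}
$$

Apply Proposition 4 with $W=U$. For problem (2), also choose a positive rational $\lambda\le\varepsilon^2/(2RU\theta(1))$ of polynomial bit length. Run the algorithm, and accept if its output $\hat{\mathbf x}$ satisfies $\|\mathbf N\hat{\mathbf x}-\mathbf w\|_\infty\le\varepsilon$ and is not $\varepsilon$-fragmented. These conditions can be checked in polynomial time. If no cover exists, we never accept.

If a cover exists, subadditivity of $\theta$ shows that the optimum of (1) is at most $(1+1/Q)R\,\theta(U)$. The optimum of (2) is at most $\lambda$ times this quantity. For either problem, (5) gives

$$
\Omega_\theta(\hat{\mathbf x})<R\,\theta(1)\,\frac{U-\varepsilon}{1+\varepsilon}.
$$

For (1), the fit is exact. For (2), the objective value is less than $\lambda RU\theta(1)\le\varepsilon^2/2$, so the fit is within $\varepsilon$ at every vertex. By Lemma 5, $\hat{\mathbf x}$ is not fragmented, and we accept. We have thus decided Exact Cover in polynomial time.

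**Growing $U$.** For $\Omega_\theta=\|\cdot\|_0$ and problem (1), take $W=U=Q=n$ and $\varepsilon=0$. Inequality (5) holds for $\alpha'=U-1$, because $(U-1)(1+1/U)<U$. The same argument applies, and $U\le p\le U^{O(1)}$. ∎

### B.4 Proof of Theorem 6

Write $\mathbf w=\mathbf N\mathbf x$ with $\|\mathbf x\|_0\le k$. Every weight $x_g$ is at most $U$. If a program used by an estimator is infeasible, the estimator returns 0.

**Gaussian upper bound.** Set $\tau=\eta/3\ge2\sigma\sqrt{\log p}$. A union bound gives $\|\mathbf y-\mathbf w\|_\infty\le\tau$ with probability at least $1-2/p$. Apply Lemma 1 with

$$
l_j=\max(0,\lfloor y_j/\tau\rfloor-1),\qquad u_j=\lceil y_j/\tau\rceil+1,
$$

and multiply its output by $\tau$. On the above event, $\mathbf x/\tau$ is feasible, so the output has at most $\|\mathbf x\|_1/\tau\le3k\rho$ paths. Its abundances are within $2\tau$ of $\mathbf y$, hence within $\eta$ of $\mathbf w$.

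**Poisson upper bound.** The Chernoff bound and the inequality $z\log(z/w)-z+w\ge(\sqrt z-\sqrt w)^2$ give

$$
\mathbb P\big[\,|\sqrt{y_j}-\sqrt{w_j}|\ge a\,\big]\le2e^{-a^2}\qquad\text{for all }a>0.
$$

Step 1 of Algorithm 1 is possible because $\omega\ge3\sqrt{\log p}>2\sqrt{2\log p}$. With probability at least $1-2/p$, we have $w_j\in[l_j,u_j]$ for all $j$. We work on this event. The number of sets $V_i$ is at most linear in the bit length of the data, so the algorithm runs in polynomial time.

*Number of paths.* Assign each path $g$ in the support of $\mathbf x$ to the largest $i\ge0$ with $4^i\omega^2\le x_g$, or to $i=0$ if there is none. All its vertices belong to $V_i$, since $u_j\ge w_j\ge x_g$ along $g$. This assignment gives a feasible point of the linear program.

Moreover, $\sqrt{x_g}<2^{i+1}\omega$, so $x_g/\tau_i\le2\sqrt{x_g}/\omega$. By Lemma 1, the optimal flows $f^i$ and their roundings satisfy

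$$
\|\hat{\mathbf x}\|_0\le\sum_i\|\hat{\mathbf x}^i\|_1\le\sum_i\frac{|f^i|}{\tau_i}\le\frac2\omega\sum_g\sqrt{x_g}\le8k\rho .
$$

*Accuracy.* Put $\hat{\mathbf w}=\mathbf N\hat{\mathbf x}$, fix $j$, and let $z=\sqrt{u_j}$. Rounding $f^i$ changes the abundance of $j$ by at most $\tau_i$, and only if $j\in V_i$.

If $z<\omega$, then $j$ belongs only to $V_0$. Both $w_j$ and $\hat w_j$ are then less than $2\omega^2$, so their square roots differ by less than $2\omega$.

If $z\ge\omega$, the total change is at most $\sum_{i:\,2^i\omega\le z}2^i\omega^2\le2\omega z$. Therefore

$$
(z-\omega)^2-2\omega z\ \le\ \hat w_j\ \le\ z^2+2\omega z .
$$

The right side is at most $(z+\omega)^2$. When $z\ge4\omega$, the left side is at least $(z-4\omega)^2$. Since $\hat w_j\ge0$, it follows in every case that $\sqrt{\hat w_j}\in[z-4\omega,z+\omega]$. As $\sqrt{w_j}\in[z-\omega,z]$, the two square roots differ by at most $4\omega=\eta$.

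**Exhaustive search.** Choose the sparsest nonnegative vector whose abundances lie in the intervals $[y_j-\tau,y_j+\tau]$ or $[l_j,u_j]$, according to the model. On the same events as above, $\mathbf x$ is a candidate, and every candidate has accuracy $\eta$.

**Lower bound.** Set $W=\lfloor\rho/6\rfloor$, so that $W\ge2$ and $W>\rho/9$. Apply Proposition 4 with $Q=2$, and call its abundance vector $\mathbf w^0$. Put $\mathbf w=(U/W)\mathbf w^0$ and $k=3R/2$. Run the supposed algorithm, stopping it at its polynomial time bound. Accept if its output satisfies

$$
\|\mathbf N\hat{\mathbf x}-\mathbf w\|_\infty\le\frac U{2W}\qquad\text{and}\qquad\|\hat{\mathbf x}\|_0\le\frac{k\rho}{27}. \tag{6}
$$

If a cover exists, $\mathbf w$ is a $(k,U)$-signal. In the Gaussian model, accuracy $\eta$ bounds the error at each vertex by $U/\rho$. In the Poisson model, it bounds that error by $\eta(2\sqrt U+\eta)\le3U/\rho$. Both bounds are at most $U/(2W)$, so we accept with probability at least $2/3$.

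If no cover exists and the first condition of (6) holds, then $(W/U)\hat{\mathbf x}$ fits $\mathbf w^0$ within $1/2$. Proposition 4 and Lemma 5 give

$$
\|\hat{\mathbf x}\|_0\ge R\,\frac{W-1/2}{3/2}\ge\frac{RW}2=\frac{kW}3>\frac{k\rho}{27},
$$

so we never accept. Exact Cover would therefore belong to BPP. ∎

### B.5 Proof of Proposition 7

Let $x_1,\dots,x_k\le U$ be the weights of the paths that make up $f$. We use the fact that an integral flow on a DAG decomposes into at most as many paths as its value.

**Exact data.** Set $\tau=\lceil\sqrt U\rceil$, and compute an integral maximum flow $h$ under the capacities $\lfloor f/\tau\rfloor$. The original paths with weights $\lfloor x_i/\tau\rfloor$ form a feasible flow, so $|f-\tau h|\le k\tau$. Also, $|h|\le kU/\tau\le k\tau$. Both $h$ and $f-\tau h$ are nonnegative integral flows. Decomposing $\tau h$ and $f-\tau h$ separately gives at most $2k\tau$ paths.

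**Noisy data.** Set $\varepsilon=\eta/3$. Around each observed arc value, take the interval of radius $\varepsilon$, round its endpoints outward to multiples of $\varepsilon$, and intersect it with $\mathbb R_+$. By flow integrality, we can compute a feasible flow $\hat f$ of minimum value whose entries are multiples of $\varepsilon$. It satisfies $|\hat f|\le|f|$ and $\|\hat f-f\|_\infty\le3\varepsilon=\eta$.

Set $\tau=\varepsilon\lceil\sqrt{3\rho}\,\rceil\ge3\varepsilon$, and compute an integral maximum flow $h$ under the capacities $\lfloor\hat f/\tau\rfloor$. Give the original paths the weights $\max(0,\lfloor x_i/\tau\rfloor-1)$. Their load on an arc $e$ is an integer that is at most $\max(0,f_e/\tau-1)\le\hat f_e/\tau$, so they form a feasible flow. Hence $|\hat f-\tau h|\le2k\tau$.

Decompose $\tau h$ in units of $\tau$, and $\hat f-\tau h$ in units of $\varepsilon$. Since $\rho\ge12$, the number of paths is at most

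$$
\frac{kU}\tau+\frac{2k\tau}\varepsilon\le3k\sqrt{3\rho}+2k\le6k\sqrt\rho .\qquad∎
$$
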